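\documentclass[oribibl]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pub}{\mathrm{Pub}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Tight Query Bounds for Universally Truthful Auctions\\ with Partially Public Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study auctions in which each of $n$ agents values a set $S$ of items at $v_if(S)$, where $v_i\ge0$ is private and $f\ge0$ is public, with $f(\emptyset)=0$. Goel, Karande and Wang showed how to make any $\alpha$-approximation algorithm for this problem truthful. Huang, Wang and Zhou reduced the loss to a factor $1-\eps$, in polynomial time for fixed $\eps$. We ask how many calls to the algorithm this takes. For $0\le\delta\le\eps\le1/2$, let $N=\min\{n,\eps^{-1}\ln(1/\delta)\}$. We give a universally truthful mechanism that makes $N^{O(1/\sqrt\eps)}$ calls and is $(1-\eps)\alpha$-approximate with probability $1-\delta$. For $\delta=0$ it is deterministic. For $\delta>0$ it requires that items may stay unsold or that $f$ is monotone, and its number of calls is bounded independently of $n$. Conversely, for $\alpha=1/2$, small $\eps$ and $n\ge1/\eps$, every universally truthful black-box reduction with this guarantee needs $N^{\Omega(1/\sqrt\eps)}$ queries.
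\end{abstract}

\section{Introduction}

A black-box reduction lets an auctioneer use any approximation algorithm for social welfare and still obtain truthful bids. Efficient reductions with small loss do not exist for all single-parameter problems \cite{CIL}. Goel, Karande and Wang \cite{GKW} identified a natural setting where they do. Their motivating example is television advertising: the audience of a set of slots is known to everyone, and only an advertiser's value per viewer is private.

\medskip
\noindent\textbf{\textsc{Single-parameter combinatorial auctions with partially public valuations}}: There are $n\ge2$ agents, a set $\mathcal J$ of $m$ items, and a public function $f:2^{\mathcal J}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Agent $i$ has a private multiplier $v_i\ge0$. An allocation consists of disjoint bundles $S_1,\dots,S_n$, and its welfare is $\sum_iv_if(S_i)$. Given a black box that always attains an $\alpha$ fraction of the optimal welfare $\OPT(\bv)$, we want a truthful mechanism that does almost as well.
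\medskip

The main theorem of \cite{GKW} gives the factor $3\alpha/(4ab)$ with $O((\log_an)^{\log_bn})$ calls, for parameters $a,b>1$. Huang, Wang and Zhou \cite{HWZ} improved the factor to $(1-\eps)\alpha$. Their running time is a polynomial in $n$ whose degree grows as $\eps$ shrinks. We show that this growth is unavoidable for deterministic mechanisms, find its rate, and remove it by randomization.

\subsubsection*{Our Results and Techniques}

Throughout, $\eps>0$ is the loss in welfare, $\delta\in[0,\eps]$ is the probability of missing the welfare guarantee, and
\[
N=\min\{\,n,\ \eps^{-1}\ln(1/\delta)\,\},\qquad\text{with $N=n$ if $\delta=0$.}
\]
Theorem~\ref{thm:main} gives a universally truthful $(1-\eps)\alpha$-approximation with $N^{O(1/\sqrt\eps)}$ calls. Three cases are shown below. In the randomized cases we assume that items may stay unsold, as in the definition above, or that $f$ is monotone.

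\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
 & Factor & Calls & Failure probability\\
\hline
\cite{GKW} & $3\alpha/16$ & $O(n^{\log\log n})$ & $0$\\
\cite{HWZ} & $(1-\eps)\alpha$ & $\mathrm{poly}(n)$ for fixed $\eps$ & $0$\\
Proposition~\ref{prop:det} & $(1-\eps)\alpha$ & $n^{O(1/\sqrt\eps)}$ & $0$\\
Corollary~\ref{cor:const} & $(1-\eps)\alpha$ & $(1/\eps)^{O(1/\sqrt\eps)}$ & $\eps$\\
Corollary~\ref{cor:poly} & $\bigl(1-(\frac{\ln\ln n}{\ln n})^2\bigr)\alpha$ & $\mathrm{poly}(n)$ & $1/n$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:lower} shows that $N^{\Omega(1/\sqrt\eps)}$ queries are necessary when $\alpha=1/2$, $\eps$ is small and $n\ge1/\eps$. It applies to every universally truthful reduction, whether or not it is maximal-in-range, and it allows value queries to $f$. So Theorem~\ref{thm:main} is optimal in this regime, up to the constant in the exponent.

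The mechanism builds on the vector-fitting method of \cite{GKW} and has three ingredients. First, we round a convex transform of the prefix sums of the bids, so that a grid of mesh $\sqrt\eps$ gives error $O(\eps)$. Second, we learn all but the highest bids from a random sample. The highest bidders of the sample remain eligible to win, which lets us make the failure probability very small. Third, the black box itself tells us which scales of the highest bids are worth trying. This removes the last dependence on $n$.

\subsubsection*{Future Directions}

Our lower bound does not cover mechanisms that are only truthful in expectation, or whose welfare guarantee holds only in expectation. We do not know whether these can manage with $\mathrm{poly}(n,1/\eps)$ calls. Our hard functions are monotone but not submodular, so better reductions for submodular $f$ also remain possible.

\subsubsection*{Related Work}

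The closest results are \cite{GKW,HWZ}; the latter covers all single-parameter problems that are symmetric in the agents. Sorted weight vectors are also discretized in the study of ordered norms, where $n^{O(1/\eps)}$ vectors are known to give error $\eps$ \cite{CS,GMS}. This is the best earlier bound we know for the fitting step. The exponent $1/\sqrt\eps$ is the classical one for the metric entropy of convex functions of one variable \cite{Bro}. Lemma~\ref{lem:net} is a constructive, multiplicative version of that estimate, and its proof uses a quadratic envelope in the manner of Moreau \cite{Mor}. Learning from a sample of bidders who are then turned away is a standard device \cite{GHKSW,DNS}.

Chawla, Immorlica and Lucier \cite{CIL} proved the impossibility of general single-parameter reductions, and Pass and Seth \cite{PS} extended it to known feasibility constraints, assuming one-way functions. Suksompong \cite{Suk} and Banihashem, Hajiaghayi and Lucier \cite{BHL} gave lower bounds in downward-closed environments. From these works we take the plan of hiding an allocation, following monotonicity along a chain of bids, and charging withheld service to the welfare. Their instances are not symmetric in the agents. Ours must also withstand a mechanism that permutes the bundles it has seen.

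\medskip
\noindent\textbf{Organization}: Sections~\ref{sec:prelim} and~\ref{sec:basic} fix the model and notation. Section~\ref{sec:fit} gives the fitting lemma and the deterministic mechanism. Section~\ref{sec:main} proves the main result and Section~\ref{sec:lower} the lower bound. Three lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Truthfulness and Black-Box Reductions}

Fix the bids of all agents but $i$, and let $x_i(t)$ be the $f$-value of her bundle when she bids $t$. A deterministic allocation rule admits truthful payments if and only if every such function $x_i$ is non-decreasing \cite{Mye}. One may then charge her
\begin{equation}\label{eq:pay}
v_ix_i(v_i)-\int_0^{v_i}x_i(t)\,dt .
\end{equation}
A randomized mechanism is \emph{universally truthful} if it is truthful for every outcome of its coins.

A \emph{call} to the black box $\mathrm B$ specifies a vector $\bu\ge0$. It returns an allocation $\mathrm B(\bu)$ of welfare at least $\alpha\OPT(\bu)$, with the $f$-values of its bundles. A \emph{query} is either a call or a request for one value $f(S)$. Running times count operations on real numbers, including $\exp$ and $\ln$, at unit cost.

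We take $\mathrm B$ to be deterministic. The truthfulness of our mechanisms does not depend on its guarantee. So a randomized $\mathrm B$ may also be used, and the probability that some call fails is then added to $\delta$.

\subsection{Maximal-in-range Mechanisms}\label{sec:mir}

Suppose that a rule maximizes welfare over one fixed finite set of allocations for all bids $t$ of agent $i$ in some interval. The maximum $\Phi_i(t)$ is convex in $t$, and $x_i(t)$ is a subgradient of it. Hence $x_i$ is non-decreasing on that interval, and its integral from $t$ to $t'$ is $\Phi_i(t')-\Phi_i(t)$. If the set does not depend on any bid, the rule is called \emph{maximal-in-range}, and it is truthful with the payments \eqref{eq:pay}.

\section{Notations and Basic Properties}\label{sec:basic}

A vector $\bu$ is \emph{sorted} if $u_1\ge u_2\ge\dots\ge0$. We write $\bu[k]=u_1+\dots+u_k$ for its prefix sums and $\nu_{\bu}(t)$ for the number of its entries that exceed $t$. For sorted $\bu$,
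\begin{equation}\label{eq:layer}
\bu[k]=\int_0^\infty\min\{k,\nu_{\bu}(t)\}\,dt .
\end{equation}

The \emph{profile} of an allocation is the sorted vector of the $f$-values of its bundles. Given the bundles, it is best to hand more valuable ones to higher bidders. For sorted $\bu$ and profile $\bx$, this yields welfare $\bu\cdot\bx$. Let $\bx(\bu)$ be the profile of $\mathrm B(\bu)$, so that $\bu\cdot\bx(\bu)\ge\alpha\OPT(\bu)$ for sorted $\bu$. The function $\OPT$ is a maximum of linear functions with non-negative coefficients. It is therefore monotone, positively homogeneous and subadditive.

The next lemma is the usual prefix-sum form of the domination lemma of \cite{GKW}.

\begin{lemma}\label{lem:dom}
Let $\bu,\bw$ be sorted and $c\ge0$, with $\bu[k]\ge c\,\bw[k]$ for all $k$. Then $\bu\cdot\bx\ge c\,\bw\cdot\bx$ for every sorted $\bx$. In particular, $\OPT(\bu)\ge c\,\OPT(\bw)$.
\end{lemma}
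\begin{proof}
With $x_{n+1}=0$ we have $\bu\cdot\bx=\sum_k(x_k-x_{k+1})\bu[k]$, and all the coefficients are non-negative.\qed
\end{proof}

\section{Second-Order Vector-Fitting}\label{sec:fit}

By Lemma~\ref{lem:dom}, it is enough to fit the prefix sums of the bids. These are concave in $k$, which allows a short description.

\begin{lemma}\label{lem:net}
For integers $K\ge2$ and $s\ge1$, one can construct in time $K^{O(\sqrt s)}$ a set $\mathcal U_{K,s}$ of $K^{O(\sqrt s)}$ sorted vectors in $\mathbb R^K$ with the following property. For every sorted $\bv\in\mathbb R^K$ there are $\bu\in\mathcal U_{K,s}$ and $\lambda\ge0$ such that
\[
\bv[k]\ \le\ \lambda\,\bu[k]\ \le\ e^{3/s}\,\bv[k]\qquad(1\le k\le K).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:net}.\qed
\end{proof}

\subsection{A Deterministic $(1-\eps)\alpha$-factor Mechanism}

\begin{proposition}\label{prop:det}
For $0<\eps\le1/2$ there is a deterministic truthful mechanism with welfare at least $(1-\eps)\alpha\OPT(\bv)$. It uses $n^{O(1/\sqrt\eps)}$ calls and $n^{O(1/\sqrt\eps)}\mathrm{poly}(m)$ further time.
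\end{proposition}
\begin{proof}
Let $s=\lceil3/\eps\rceil$. The range consists of all permutations of the allocations $\mathrm B(\bu)$ for $\bu\in\mathcal U_{n,s}$. We can maximize over it by sorting. For sorted bids $\bv$, take $\bu$ and $\lambda$ from Lemma~\ref{lem:net}. Two applications of Lemma~\ref{lem:dom} give
\[
\bv\cdot\bx(\bu)\ \ge\ e^{-3/s}\lambda\bu\cdot\bx(\bu)\ \ge\ e^{-3/s}\alpha\OPT(\lambda\bu)\ \ge\ (1-\eps)\alpha\OPT(\bv).
\]
The mechanism does at least this well.\qed
\end{proof}

This mechanism only permutes answers of the black box. It therefore works unchanged when all items must be sold, and indeed for any symmetric single-parameter problem with non-negative allocations.

\section{The Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$ and $0\le\delta\le\eps$, and let $N=\min\{n,\eps^{-1}\ln(1/\delta)\}$. There is a universally truthful mechanism that, for every $\bv$, has welfare at least $(1-\eps)\alpha\OPT(\bv)$ with probability at least $1-\delta$. It computes the allocation and the payments with $N^{O(1/\sqrt\eps)}$ calls and $N^{O(1/\sqrt\eps)}\mathrm{poly}(m,n)$ further time. For $\delta=0$ it is deterministic. For $\delta>0$ it may leave items unsold, but this can be avoided if $f$ is monotone.
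\end{theorem}

The hidden constants are absolute, and the mechanism need not know $\alpha$. The choice $\delta=\eps$ gives:

\begin{corollary}\label{cor:const}
For any number of agents, $(1/\eps)^{O(1/\sqrt\eps)}$ calls suffice for a universally truthful mechanism with factor $(1-\eps)\alpha$ with probability $1-\eps$, and hence factor $(1-2\eps)\alpha$ in expectation.
\end{corollary}

With $\delta=1/n$ and $\eps=(\ln\ln n/\ln n)^2$ we have $\ln N=O(\ln\ln n)$, which gives:

\begin{corollary}\label{cor:poly}
If $\mathrm B$ runs in polynomial time, then for large $n$ there is a polynomial-time universally truthful mechanism with factor $\bigl(1-(\ln\ln n/\ln n)^2\bigr)\alpha$ with probability $1-1/n$.
\end{corollary}

\subsection{Constructing the Range}

For $\delta=0$, Theorem~\ref{thm:main} is Proposition~\ref{prop:det}. For $\delta>0$, put
\[
s=\lceil7/\eps\rceil,\qquad \kappa=\lceil3s^3\ln(8s^3/\delta)\rceil,\qquad K=2s(\kappa+1).
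\]
Then $\min\{n,K\}\le N^{O(1)}$. If $n\le K$ we again use Proposition~\ref{prop:det}, so assume $n>K$.

We will fit the bids by a vector $\bb+\lambda\ba$. Here $\bb$ comes from a sample, and $\ba\in\mathcal U_{K,s}$ describes the $K$ highest bids. The scale $\lambda$ is unknown and unbounded, but few calls cover all of its values.

\begin{lemma}\label{lem:scale}
Given sorted $\ba,\bb\in\mathbb R^n$, at most $2s^2+3$ calls produce a set $\mathcal X(\ba,\bb)$ of allocations such that, for every $\lambda\ge0$, one of them has a profile $\bx$ with
\[
(\bb+\lambda\ba)\cdot\bx\ \ge\ \frac{\alpha\OPT(\bb+\lambda\ba)}{1+1/s}.
\]
\end{lemma}
\begin{proof}
Call $\mathrm B$ on $\ba$ and $\bb$, and let $W_a=\ba\cdot\bx(\ba)$ and $W_b=\bb\cdot\bx(\bb)$. If both are positive, also call it on $\bb+\lambda_j\ba$, where $\lambda_j=(1+1/s)^jW_b/W_a$, for all integers $|j|\le s^2$.

Fix $\lambda$ and let $\bu=\bb+\lambda\ba$. Subadditivity gives $\alpha\OPT(\bu)\le W_b+\lambda W_a$. One of $\bx(\ba),\bx(\bb)$ has welfare at least $\max\{W_b,\lambda W_a\}$ for $\bu$. This suffices if one of $W_b,\lambda W_a$ is at most $1/s$ times the other.

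Otherwise both are positive and $1/s<\lambda W_a/W_b<s$. Since $(1+1/s)^{s^2}\ge2^s>s$, one of the chosen $j$ satisfies $\lambda_j\le\lambda\le(1+1/s)\lambda_j$. Then $\bw=\bb+\lambda_j\ba$ satisfies $\bw\le\bu\le(1+1/s)\bw$. Hence $\bu\cdot\bx(\bw)\ge\alpha\OPT(\bw)\ge\alpha\OPT(\bu)/(1+1/s)$.\qed
\end{proof}

\noindent\textbf{The mechanism.} Agents are ranked by their bids, with ties broken by index.
\begin{enumerate}
\item Put each agent into a sample $A$ independently with probability $1/s$. Let $w_1\ge w_2\ge\cdots$ be the bids in $A$, with $w_j=0$ for $j>|A|$, and let $\theta=w_{\kappa+1}$.
\item \emph{Reject} all members of $A$ except the $\kappa$ highest. Rejected agents receive and pay nothing. All other agents are \emph{active}; let $n_0$ be their number.
\item Define $\bb\in\mathbb R^n$ by $b_k=\min\{\theta,w_{\lceil k/s\rceil}\}$. Compute $\mathcal X(\ba,\bb)$ for each $\ba\in\mathcal U_{K,s}$, padded with zeros to length $n$.
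\item Let $\mathcal R$ consist of all ways to give the $n_0$ most valuable bundles of one computed allocation to the active agents, one bundle each. Output a member of $\mathcal R$ of maximum welfare.
\end{enumerate}
If $f$ is monotone and all items must be sold, we merge the unused bundles of each computed allocation into its most valuable bundle before forming $\mathcal R$. This lowers no value, and the proof below is unaffected.

For the analysis, list the bids $\bv$ in rank order. Let $c_k=\min\{v_k,\theta\}$, so that both $\bc$ and $\bv-\bc$ are sorted. Let $\bv'$ be the sorted vector of active bids, padded with zeros.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, all of the following hold:
\begin{enumerate}
\item[(i)] $\bv-\bc$ vanishes outside its first $K$ coordinates;
\item[(ii)] $(1-1/s)\,\bc[k]\le\bb[k]\le(1+1/s)\,\bc[k]$ for all $k$;
\item[(iii)] $\bv'[k]\ge(1-2/s)\,\bv[k]$ for all $k$.
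\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sample}.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Truthfulness.} Fix $A$. The vector $\bb$ depends only on $w_{\kappa+1},w_{\kappa+2},\dots$. So $\mathcal R$ is determined by the identities and bids of the rejected agents. An agent outside $A$ cannot affect these, and her allocation is monotone by Section~\ref{sec:mir}.

Now let $i\in A$. As her bid grows, she is rejected on an initial interval, possibly empty, and active afterwards. Whenever she is active, the rejected agents are the members of $A\setminus\{i\}$ other than its $\kappa-1$ highest. Thus $\mathcal R$ is the same for all bids at which she is active. Her value $x_i$ is zero at first and is then non-negative and non-decreasing, as required.

By \eqref{eq:pay}, an active agent pays $v_ix_i(v_i)-\Phi_i(v_i)+\Phi_i(\theta_i)$. Here $\theta_i=\theta$ if $i\in A$ and $\theta_i=0$ otherwise, and $\Phi_i$ is taken over the range already computed. So payments need no further calls.

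\smallskip
\emph{Welfare.} Assume the conclusions of Lemma~\ref{lem:sample}. By (i), Lemma~\ref{lem:net} fits $\bv-\bc$ by some $\lambda\ba$ with $\ba\in\mathcal U_{K,s}$. The bounds extend to $k>K$, where both prefix sums are constant. With (ii), the vector $\bu=\bb+\lambda\ba$ therefore satisfies
\[
(1-1/s)\,\bv[k]\ \le\ \bu[k]\ \le\ e^{3/s}\,\bv[k]\qquad(1\le k\le n).
\]
Let $\bx$ be the profile given by Lemma~\ref{lem:scale} for this $\lambda$. The mechanism has welfare at least $\bv'\cdot\bx$. By (iii) and Lemma~\ref{lem:dom},
\begin{align*}
\bv'\cdot\bx\ &\ge\ (1-2/s)\,\bv\cdot\bx\ \ge\ (1-2/s)\,e^{-3/s}\,\bu\cdot\bx\\
&\ge\ (1-2/s)\,e^{-3/s}\,\frac{1-1/s}{1+1/s}\,\alpha\OPT(\bv)\ \ge\ (1-7/s)\,\alpha\OPT(\bv).
\end{align*}

\emph{Cost.} There are at most $(2s^2+3)K^{O(\sqrt s)}=N^{O(1/\sqrt\eps)}$ calls. Maximizing over $\mathcal R$ takes one sort and one inner product for each computed allocation.\qed

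\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $0\le\delta\le\eps$, $n\ge1/\eps$ and $m=n^5$. Suppose that, for every monotone $f$ and every $\frac12$-approximate black box, a reduction is universally truthful and has welfare at least $\frac{1-\eps}2\OPT(\bv)$ with probability at least $1-\delta$ for each $\bv$. Then it makes at least $N^{c/\sqrt\eps}$ queries in the worst case.
\end{theorem}

\begin{corollary}
For $\alpha=1/2$, $\eps\le\eps_0$ and $n\ge1/\eps$, deterministic truthful reductions have query complexity $n^{\Theta(1/\sqrt\eps)}$. In the same regime, a universally truthful reduction with polynomially many queries and failure probability $1/n$ must have $\eps=\Omega((\ln\ln n/\ln n)^2)$.
\end{corollary}

The second statement follows because $N\ge\ln n$ when $\delta=1/n$.

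\subsection{Constructing the Instances}

\textbf{Overview}: The profiles that are easy to find fill the Euclidean unit ball. Near one secret bid vector they are not good enough, and the mechanism must use a hidden allocation that serves only three agents. We walk to that vector by raising the bids of the other agents. To switch to the hidden allocation on the way, the mechanism must already have given nothing to the agent whose bid is raised. It can rarely afford this.

We take $\eps_0$ sufficiently small throughout, and $\|\cdot\|$ denotes the Euclidean norm. Let $L=\ln(1/\delta)$, possibly infinite, and put
\[
q=\lfloor(16000\,\eps)^{-1/2}\rfloor,\qquad \eta=1/q,\qquad \gamma=\eta^2/4000,\qquad n'=\min\{n,\ \eps^{-3/4}L\}.
\]
Then $q\ge64$ and $4\eps\le\gamma=O(\eps)$. Let $h$ be the largest integer with $q4^h\le n'$, and let $D=hq\le n$. We have $n'/q\ge n'\sqrt\eps\ge\min\{\sqrt n,\eps^{-1/4}L\}\ge N^{1/4}$ and $N\ge1/\eps$. Hence
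\begin{equation}\label{eq:D}
D=\Omega(\eps^{-1/2}\log N).
\end{equation}

\paragraph{The bids.}
Three \emph{leaders} bid $1$. For $0\le j<h$ and $0\le l<q$ there is a group of $4^j$ \emph{followers}, each with
\[
\text{low bid }\ \beta2^{-j}(1+l\eta)\qquad\text{and high bid }\ \beta2^{-j}(1+(l+1)\eta).
\]
These $D$ groups contain at most $n'/3$ agents. All remaining agents bid $0$. We choose $\beta$ so that the squares of the followers' low bids sum to $4$. Then $1\le D\beta^2\le4$, and every follower bids at most $2\beta\le1/2$. Whichever followers bid high, we have $7\le\|\bv\|^2\le3+4(1+\eta)^2$, and so $2.6\le\|\bv\|\le2.7$.

For a set $P$ of groups, let $\bv^P$ be the bid vector in which exactly these groups bid high. If agents are numbered in decreasing order of their bids in $\bv^\emptyset$, every $\bv^P$ is sorted. Define
\[
\be^P=\bv^P/\|\bv^P\|,\qquad \bg^P=(1+\gamma)\,\be^P,\qquad \bz=(1,1,1,0,\dots,0).
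\]

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most an $e^{-D/8}$ fraction of all sets of groups. So we can greedily choose a family $\mathcal C$ of at least $e^{D/8}$ sets, any two of which differ in at least $D/4$ groups.

\begin{lemma}\label{lem:sep}
Distinct $P,P'\in\mathcal C$ satisfy $\|\be^P-\be^{P'}\|>4\sqrt\gamma$.
\end{lemma}
\begin{proof}
Let $d$ be this distance, $\bv=\bv^P$ and $\bw=\bv^{P'}$. The leaders' coordinates give $\sqrt3\,\bigl|1/\|\bw\|-1/\|\bv\|\bigr|\le d$. From
\[
\bv-\bw=\|\bv\|\,(\be^P-\be^{P'})+\|\bv\|\,(1/\|\bw\|-1/\|\bv\|)\,\bw
\]
we get $\|\bv-\bw\|\le(2.7+2.7^2/\sqrt3)d\le7d$. Each group in $P\triangle P'$ contributes $\beta^2\eta^2$ to $\|\bv-\bw\|^2$, so $\|\bv-\bw\|^2\ge\eta^2/4$. Thus $d^2\ge\eta^2/196>16\gamma$.\qed
\end{proof}

\paragraph{The public function.}
A \emph{type} is a sorted vector $\by\in[0,1]^n$ together with a partition of $\mathcal J$ into $n$ bundles, where the $k$th bundle has \emph{nominal value} $y_k$. A set is \emph{large} if it misses at most $m/(2n)$ items. A family of types defines a monotone function $f$ as follows. Large sets have value $1$. Any other set has the largest nominal value of a bundle contained in it, or $0$ if it contains none.

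The family is \emph{crossing} if every bundle has more than $m/(2n)$ items and any two bundles of different types intersect. A \emph{random partition} puts each item independently into a uniformly random bundle.

\begin{lemma}\label{lem:types}
Let $n$ be sufficiently large and $m=n^5$. Consider a crossing family of at most $(n^3+1)^n+2$ types.
\begin{enumerate}
\item[(i)] The $f$-value of each bundle is its nominal value. The vector of $f$-values of any allocation either has at most one non-zero entry, or arises from the vector of one type by permuting entries and setting some to zero.
\item[(ii)] Add a type with a random partition. The family stops being crossing with probability at most $e^{-n^2}$. For each fixed set $S$, the value $f(S)$ changes with probability at most $e^{-n^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:types}.\qed
\end{proof}

By repeated use of (ii), fix a crossing family of \emph{public} types, one for each sorted vector of norm at most $1$ whose entries are multiples of $n^{-3}$. These include $(1,0,\dots,0)$. So by (i), in all the instances below, $\OPT(\bu)$ for sorted $\bu$ is the maximum of $\bu\cdot\by$ over the types present. Let $\Pub(\bu)$ be this maximum over the public types. Rounding $\bu/\|\bu\|$ down and using $n^{-5/2}\le\gamma$ gives
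\begin{equation}\label{eq:pub}
(1-\gamma)\|\bu\|\ \le\ \Pub(\bu)\ \le\ \|\bu\|.
\end{equation}

\paragraph{The black boxes.}
We describe calls on sorted vectors. Any other call is answered by sorting it and permuting the answer back. A call $\bu$ \emph{exposes} $P\in\mathcal C$ if $\bu\cdot\bg^P>\Pub(\bu)$. We use three kinds of instances.
\begin{itemize}
\item $I_0$ has only the public types. Its black box returns a best public partition, with fixed tie-breaking.
\item $I_P$ has one more type, with vector $\bz$. Its black box returns the partition of $\bz$ on calls that expose $P$, and otherwise answers as in $I_0$.
\item $I_P^+$ adds to $I_P$ a type with vector $2\bg^P\in[0,1]^n$. It has the same black box as $I_P$.
\end{itemize}

\begin{lemma}\label{lem:box}
A call exposes at most one $P\in\mathcal C$. Whenever the family of types is crossing, the black box of each instance is $\frac12$-approximate.
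\end{lemma}
\begin{proof}
We may assume $\|\bu\|=1$. If $\bu$ exposes $P$, then \eqref{eq:pub} gives $\bu\cdot\be^P>(1-\gamma)/(1+\gamma)\ge1-2\gamma$, so $\|\bu-\be^P\|<2\sqrt\gamma$. By Lemma~\ref{lem:sep}, this holds for at most one $P$. It also implies
\[
\bu\cdot\bz\ \ge\ 3/2.7-2\sqrt{3\gamma}\ \ge\ 1+\gamma\ \ge\ \bu\cdot\bg^P .
\]
So on every call, the black box of $I_P$ and $I_P^+$ obtains at least $\max\{\Pub(\bu),\bu\cdot\bg^P\}$. The optimum is at most twice this, because $\bu\cdot\bz\le\sqrt3\le2\Pub(\bu)$. The black box of $I_0$ is exact.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that the reduction always makes at most $Q\le e^{D/8}/4\le e^n$ queries. By \eqref{eq:D}, it is enough to derive a contradiction. Call an outcome \emph{ordinary} if its vector of $f$-values has norm at most $1$. In $I_0$ every outcome is ordinary.

\paragraph{Step 1: the type $\bz$ is hidden at $\bv^\emptyset$.}
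Fix the coins and run the reduction on $I_0$ with bids $\bv^\emptyset$. Then choose $P\in\mathcal C$ uniformly and give $\bz$ a random partition. By Lemmas~\ref{lem:types} and~\ref{lem:box}, the following all hold except with probability $Q/|\mathcal C|+(Q+n+1)e^{-n^2}\le1/2$: the family is crossing, no call of the run exposes $P$, and no queried or output set changes its value. In that case the run on $I_P$ is identical, and its outcome is ordinary.

By averaging, we can fix $P$ and a crossing instance $I_P$ such that
\begin{equation}\label{eq:start}
\Pr_{\text{coins}}[\text{the outcome on $I_P$ at $\bv^\emptyset$ is ordinary}]\ \ge\ 1/2 .
\end{equation}

\paragraph{Step 2: the reduction must compete with $\bg^P$.}
For given coins, call $\bv$ \emph{good} if the welfare on $I_P$ at $\bv$ is at least $(1-\eps)\,\bv\cdot\bg^P$. Fix $\bv$, and form $I_P^+$ with a random partition. Except with probability $(Q+n+1)e^{-n^2}\le e^{-n}$, the family is crossing and the runs on $I_P$ and $I_P^+$ agree, including the values of their outputs. In every crossing $I_P^+$ the welfare guarantee applies, and $\OPT(\bv)\ge2\,\bv\cdot\bg^P$. Therefore, for every $\bv$,
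\begin{equation}\label{eq:good}
\Pr_{\text{coins}}[\bv\text{ is not good}]\ \le\ \delta+e^{-n}.
\end{equation}
From now on we work only with $I_P$.

\paragraph{Step 3: outcomes at good vectors.}
Let $\bv$ arise from $\bv^\emptyset$ by raising some followers in the groups of $P$ to their high bids. Let $r(\bv)\le4$ be the sum of $v_i^2$ over the followers in these groups who still bid low. Then $\|\bv^P-\bv\|^2\le\eta^2r(\bv)$. The angle $\phi$ between $\bv$ and $\bv^P$ is acute and has $\sin\phi\le\|\bv^P-\bv\|/\|\bv^P\|$. Since $\cos\phi\ge1-\sin^2\phi$, the welfare at a good $\bv$ is at least
\begin{equation}\label{eq:target}
(1-\eps)(1+\gamma)\bigl(1-\eta^2r(\bv)/7\bigr)\|\bv\|\ \ge\ (1-\eta^2)\|\bv\|\ >\ 2.5 .
\end{equation}
Put $\omega=1/4000$. For good $\bv$ we obtain three facts.
\begin{enumerate}
\item[(a)] \emph{If some follower gets positive value, the outcome is ordinary.} Otherwise, by Lemma~\ref{lem:types}(i), at most three agents get positive value, and each gets at most $1$. One of them is a follower, so the welfare is at most $2.5$.
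\item[(b)] \emph{If the outcome is ordinary, the agents who get value zero have $\sum v_i^2\le15\eta^2$.} By Cauchy--Schwarz, the other agents have $\sum v_i^2\ge(1-\eta^2)^2\|\bv\|^2$. This leaves at most $2\eta^2\cdot2.7^2$.
\item[(c)] \emph{If $r(\bv)\le\omega$, the outcome is not ordinary.} The left side of \eqref{eq:target} is then at least $(1-\gamma/4)^2(1+\gamma)\|\bv\|>\|\bv\|$.
\end{enumerate}

\paragraph{Step 4: a random walk.}
Start at $\bv^\emptyset$. While $r(\bv)>\omega$, choose a low follower $i$ in the groups of $P$ with probability $v_i^2/r(\bv)$, and raise her bid. The walk visits at most $n'$ vectors and is independent of the coins.

Fix the coins. A step is \emph{blocked} if it starts at a good vector whose outcome is ordinary and gives value zero to the chosen follower. By (b), given any history of the walk, the next step is blocked with probability at most $\rho=15\eta^2/\omega=O(\eps)$. We may assume $\rho\le1/4$. So with probability at least $(1-\rho)^{n'}\ge e^{-2\rho n'}$, no step is blocked.

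Suppose that the first outcome is ordinary, no step is blocked, and all visited vectors are good. At a step from an ordinary outcome, the chosen follower has positive value. By monotonicity she still has positive value after her bid is raised, so by (a) the next outcome is ordinary. Hence the last outcome is ordinary, which contradicts (c).

Thus an ordinary start and an unblocked walk force a visit to a vector that is not good. By \eqref{eq:start} and \eqref{eq:good},
\begin{equation}\label{eq:final}
1/2\ \le\ n'\,(\delta+e^{-n})\,e^{2\rho n'} .
\end{equation}
The term with $e^{-n}$ is at most $ne^{-n/2}$. If $\delta>0$, then $2\rho n'\le O(\eps^{1/4})L\le L/8$. Also $n'\delta\le L\delta^{1/4}$, because $\delta\le\eps$. So the term with $\delta$ is at most $Le^{-L/8}$. As $n\ge1/\eps_0$ and $L\ge\ln(1/\eps_0)$, both terms are below $1/4$ for small $\eps_0$. This contradicts \eqref{eq:final}.\qed

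\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

For $\bv=0$ take $\lambda=0$. Otherwise scale $\bv$ so that $v_1=1$. In this appendix let $\eta=s^{-1/2}$, $\tau_k=\ln k$ and $D=\lceil(\ln K+1/2)/\eta\rceil$. Let $\sigma_j=-1/2+j\eta$ for $0\le j\le D$.

\paragraph{Encoding.} Define
\[
G(\sigma)=\max_{1\le i\le K}\bigl(\ln\bv[i]-\tau_i^2+2\sigma\tau_i\bigr),\qquad a_j=\lceil G(\sigma_j)/\eta^2\rceil .
\]
The function $G$ is convex, with slopes in $[0,2\ln K]$. Since $\bv[i]\le i$, with equality at $i=1$, we have $G(\sigma_0)=0$ and $a_0=0$.

The differences $d_j=a_j-a_{j-1}$ are integers in $[0,2D+1]$. Each rounding adds less than $1$, so convexity gives $d_{j+1}-d_j>-2$. Hence $(d_j+j)_{j=1}^D$ is a non-decreasing sequence in $\{1,\dots,3D+1\}$. There are $\binom{4D}{D}\le2^{4D}=K^{O(\sqrt s)}$ such sequences, and each determines $a_0,\dots,a_D$.

\paragraph{Decoding.} For each such sequence, put
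\[
H_k=\tau_k^2+\min_{0\le j\le D}\,(\eta^2a_j-2\sigma_j\tau_k)\qquad(1\le k\le K).
\]
Let $U$ be the least concave non-decreasing function on $[0,K]$ with $U(0)=0$ and $U(k)\ge e^{H_k}$ for all $k$. The vector with entries $u_k=U(k)-U(k-1)$ is sorted and can be computed in time $\mathrm{poly}(K,D)$. These vectors form $\mathcal U_{K,s}$.

\paragraph{Accuracy.} Consider the sequence that encodes $\bv$, and fix $k$. The definition of $G$ gives $H_k\ge\ln\bv[k]$.

For an upper bound, let $p=kv_k/\bv[k]\in[0,1]$. Choose $j$ such that $\sigma_j=\tau_k-p/2+\Delta$ with $|\Delta|\le\eta$. Take any $i$ and write $y=\tau_i-\tau_k$. As $\bv$ is sorted,
\[
\bv[i]\ \le\ \bv[k]+(i-k)v_k\ =\ \bv[k]\,(1-p+pe^y).
\]
The function $\ln(1-p+pe^y)$ has value $0$ and slope $p$ at $y=0$, and its second derivative is at most $1/4$. So $\ln\bv[i]\le\ln\bv[k]+py+y^2/8$. It follows that
\begin{align*}
\bigl(\ln\bv[i]-\tau_i^2+2\sigma_j\tau_i\bigr)+\tau_k^2-2\sigma_j\tau_k
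&=\ln\bv[i]-y^2+(2\Delta-p)y\\
&\le\ln\bv[k]-\tfrac78y^2+2\Delta y\ \le\ \ln\bv[k]+\tfrac87\eta^2 .
\end{align*}
Maximizing over $i$ and adding the rounding error $\eta^2$ gives $H_k\le\ln\bv[k]+3/s$.

The piecewise linear interpolation of $k\mapsto e^{3/s}\bv[k]$ is therefore one of the functions allowed in the definition of $U$. Hence $\bv[k]\le e^{H_k}\le\bu[k]\le e^{3/s}\bv[k]$. Undoing the scaling gives $\lambda$.\qed

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Let $Y(k)$ be the number of sampled agents among the $k$ highest. By the Chernoff bound, $|sY(k)-k|>k/s$ has probability at most $2e^{-k/(3s^3)}$. The sum over $k\ge\kappa$ is at most $2(1+3s^3)e^{-\kappa/(3s^3)}\le\delta$. So we may assume that
\begin{equation}\label{eq:conc}
(1-1/s)\,k\ \le\ sY(k)\ \le\ (1+1/s)\,k\qquad(\kappa\le k\le n).
\end{equation}

(i) We have $Y(K)\ge2(1-1/s)(\kappa+1)\ge\kappa+1$, and so $v_K\le\theta$.

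(ii) For $t\ge\theta$, both $\nu_{\bb}(t)$ and $\nu_{\bc}(t)$ are zero. For $0\le t<\theta$, let $k=\nu_{\bc}(t)=\nu_{\bv}(t)$. At least $\kappa+1$ bids exceed $t$, so \eqref{eq:conc} applies to $k$. Exactly $Y(k)$ sampled bids exceed $t$, so $\nu_{\bb}(t)=\min\{n,sY(k)\}$. As $k\le n$, this lies between $(1-1/s)k$ and $(1+1/s)k$. Now apply \eqref{eq:layer}.

(iii) Among the $k$ highest agents, exactly $\max\{0,Y(k)-\kappa\}$ are rejected. This number is zero for $k\le\kappa$ and at most $2k/s$ otherwise. Hence $\nu_{\bv'}(t)\ge(1-2/s)\nu_{\bv}(t)$ for all $t\ge0$, and \eqref{eq:layer} gives the claim.\qed

\section{Proof of Lemma~\ref{lem:types}}\label{app:types}

(i) A bundle is not large, because it misses the other bundles of its type. It contains no bundle of a different type, because every such bundle meets those other bundles too. So its $f$-value is its nominal value.

Now take an allocation in which at least two agents get positive value. No agent holds a large set, since at most $m/(2n)$ items would remain, too few to contain a bundle or to be large. So each positive value is the nominal value of a bundle inside that agent's set. These bundles are pairwise disjoint. They are therefore distinct bundles of a single type.

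(ii) By the Chernoff bound, a given new bundle has at most $m/(2n)$ items with probability at most $e^{-m/(8n)}=e^{-n^4/8}$. It avoids a fixed set of more than $m/(2n)$ items with probability at most $(1-1/n)^{m/(2n)}\le e^{-n^3/2}$. There are $e^{O(n\log n)}$ pairs of a new and an old bundle, so a union bound proves the first claim.

The value $f(S)$ can change only if $S$ is not large and some new bundle avoids $\mathcal J\setminus S$. This has probability at most $ne^{-n^3/2}\le e^{-n^2}$.\qed

\end{document}
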